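# Hard Independent Tests for And-Or Trees and Monotone Functions of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A monotone Boolean function is to be evaluated by performing independent tests with known costs and success probabilities. We ask how large the optimal expected cost can be made by choosing the probabilities.*

*We first prove a topological theorem: if the simplicial complex of the function is not contractible, then some choice of probabilities makes the influence of each test proportional to its cost. For such a function of $n$ unit-cost tests, this gives probabilities under which every exact strategy has expected cost at least $n^{2/3}$, and every bounded-error strategy has expected cost $\Omega(n^{2/3})$. It follows that every monotone function of real degree $D$ has randomized query complexity $\Omega(D^{2/3})$, improving the classical bound $\Omega(D^{1/2})$.*

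*We next show that on an and-or tree of any shape, these probabilities make every depth-first strategy optimal. With unit costs they force expected cost at least $n^{\log_2\phi}=n^{0.694\ldots}$, where $\phi$ is the golden ratio. This exponent is best possible, since on the complete binary tree no independent probabilities force more than $1.31\,n^{\log_2\phi}$.*

**Keywords:** satisficing search, and-or tree, randomized query complexity, influence, evasiveness

## 1 Introduction

A pumping station delivers water if its valve opens and at least one of its two pumps runs:

$$\texttt{Water}\iff \texttt{Valve}\wedge(\texttt{PumpA}\vee\texttt{PumpB}).$$

The components fail independently, and an inspector can check each at unit cost. If the valve rarely opens, he checks it first and is usually finished at once.

Suppose instead that each pump runs with probability $1/2$ and the valve opens with probability $5/6$. Starting with the valve costs $1+\frac56\cdot\frac32=\frac94$ on average. Starting with the pumps costs $\frac32+\frac34=\frac94$ as well. To see why the two orders tie, multiply the variance of each test by the probability that this test decides the answer. The product, called the test's *influence*, is $5/48$ for all three tests. When influences are proportional to costs in this way, we call the probabilities *equitable*.

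Greiner, Hayward, Jankowska and Molloy [GHJM06] study how to choose a strategy for an and-or tree when the probabilities are given. We ask how much a good strategy can be guaranteed to save when only the formula and the costs are given. In particular, can an irregular tree be much cheaper than the complete binary tree for all independent probabilities? We show that it cannot. The reason is that equitable probabilities exist for every tree, and indeed for a much larger class of formulae.

### 1.1 Overview

After giving definitions in §2, we prove in §3 that equitable probabilities exist, for all positive costs $c$, whenever the function is monotone and its simplicial complex is not contractible. They can be chosen so that every exact strategy pays at least $\|c\|_{3/2}$ in expectation. Every monotone function has a restriction to $\deg(f)$ tests that satisfies the hypothesis. Hence

$$\deg(f)=O\big(R(f)^{3/2}\big)\qquad\text{for every monotone } f,$$

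where $R$ is bounded-error randomized query complexity.

In §4 we turn to and-or trees. Here equitable probabilities make every depth-first strategy optimal, and the bound improves to $\|c\|_\alpha$, where $\alpha=\log_\phi2=1.440\ldots$. For unit costs this is tight up to a constant factor.

In §5 we apply the results to network testing and show why their hypotheses cannot simply be dropped. The longer proofs are in the appendix.

### 1.2 Related Work

Table 1 compares our lower bounds with earlier ones.

**Table 1: Lower bounds for unit-cost tests. New results are in bold.**

| Structure | Hard distribution | Lower bound |
|---|---|---|
| complete binary and-or tree | independent | $\Omega(n^{0.694\ldots})$ [Pea80, Tar83] |
| any and-or tree | unrestricted | $\Omega(n^{0.753\ldots})$ [BD26] |
| **any and-or tree** | **independent** | $n^{0.694\ldots}$, **tight exponent (§4)** |
| monotone, transitive symmetry | independent | $\Omega(n^{2/3})$ [OSSS05] |
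| monotone, degree $D$ | unrestricted | $\Omega(D^{1/2})$ [Nis91] |
| **monotone, non-contractible** | **independent** | $\Omega(n^{2/3})$ **(§3)** |
| **monotone, degree $D$** | **independent** | $\Omega(D^{2/3})$ **(§3)** |

Pearl [Pea80] analysed depth-first search on uniform trees with identical tests, and Tarsi [Tar83] proved it optimal on balanced trees. Liu and Tanaka [LT07] and Suzuki and Niida [SN15] showed that, on the complete binary tree, the independent distribution that is hardest for depth-first search has identical tests. Greiner et al. [GHJM06] proved that some depth-first strategy is optimal at depth two, but that depth-first strategies can lose a factor $n^{1-o(1)}$ in general. Their Twins Theorem says that sibling tests with equal probability-to-cost ratios can be performed together. Our starting point was to arrange such ties at every node at once.

O'Donnell, Saks, Schramm and Servedio [OSSS05] obtained the exponent $2/3$ for monotone functions with a transitive symmetry group. They combined their influence inequality with one of O'Donnell and Servedio [OS07], using symmetry to make all influences equal. We use the same two inequalities. The new step is to equalize the influences without symmetry.

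Our sharper bound for trees uses the induction from Boppana's work on amplification by read-once formulae [Bop89]; see also [DZ97]. His argument rests on an inequality with the same exponent as our Lemma 15, stated for the entropy function. We prove the version we need in full.

#### 1.2.1 Worst-Case Bounds

Saks and Wigderson [SW86] showed that the complete binary tree has zero-error randomized complexity $\Theta(n^{0.753\ldots})$. Heiman and Wigderson [HW91] proved $\Omega(n^{0.51})$ for all and-or trees. Ben Daniel [BD26] recently established the exponent $0.753\ldots$ for all read-once threshold formulae. As a worst-case bound for trees, his result is stronger than ours. It does not carry over to independent tests, which are polynomially easier on the complete binary tree [San24].

For deterministic strategies, all $n$ tests are needed in the worst case if the function has degree $n$ [RV76]. Kahn, Saks and Sturtevant [KSS84] proved the same for monotone functions whose complex is not contractible. Theorem 7 derives a randomized lower bound from this same hypothesis.

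The best previous relation between degree and randomized complexity that we know of is $\deg(f)=O(R(f)^2)$, even for monotone $f$. For monotone functions it follows from [Nis91], and for general functions see [ABKRT21]. The complete binary tree shows that the exponent cannot be reduced below $1.32$.

## 2 Definitions

There are $n$ independent tests $X_1,\dots,X_n\in\{0,1\}$. Test $i$ has cost $c_i>0$ and succeeds with probability $p_i\in[0,1]$. We write $\|c\|_r=(\sum_i c_i^r)^{1/r}$.

Throughout, $f:\{0,1\}^n\to\{0,1\}$ is monotone and nonconstant. These are the functions represented by and-or dags. An *and-or tree* is a formula of and-nodes and or-nodes in which each test occurs once. We write $P=\Pr(f=1)$.

A *strategy* $\xi$ is a decision tree that never repeats a test, or a random choice among such trees. Let $g\in\{0,1\}$ be its answer, and let $\delta_i$ be the probability that it performs test $i$. Its expected cost is

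$$C[\xi]=\sum_i\delta_ic_i .$$

A strategy is *exact* if it is always correct, even on assignments of probability zero. It is *bounded-error* if, on every assignment, it is correct with probability at least $2/3$. The least worst-case number of tests performed by a bounded-error strategy is $R(f)$.

**Definition 1** *Let $\pi_i$ be the probability that changing the outcome of test $i$ changes $f$. The **influence** of test $i$ is $I_i=p_i(1-p_i)\pi_i$. The probabilities are **equitable** if there is a $\lambda>0$ with $I_i=\lambda c_i$ for all $i$.* □

Equitable probabilities lie strictly between 0 and 1. Since $f$ is monotone, $\pi_i=\partial P/\partial p_i$.

**Definition 2** *Let $K_f$ be the family of sets $S$ such that $f=1$ when the tests in $S$ fail and all others succeed. This family is a simplicial complex, with realization*

$$|K_f|=\Big\{u\in\mathbb R_{\ge0}^n:\ \sum_iu_i=1,\ \operatorname{supp}(u)\in K_f\Big\}.$$

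*We call $f$ **non-contractible** if $|K_f|$ is empty or is not a contractible space.* □

The *degree* $\deg(f)$ is the degree of the real multilinear polynomial that agrees with $f$.

**Observation 3** *If $\deg(f)=n$, then $f$ is non-contractible.*

**Proof:** By Möbius inversion, the coefficient of $x_1\cdots x_n$ is $\sum_{S\in K_f}(-1)^{|S|}=1-\chi(|K_f|)$, where $\chi$ is the Euler characteristic. A nonempty contractible complex has $\chi=1$. □

### 2.1 Two Known Inequalities

The appendix proves the following lemmas in the form in which we use them.

**Lemma 4** [OSSS05] *Every strategy satisfies $\operatorname{Cov}(f,g)\le\sum_i\delta_iI_i$.* □

Applied to the exact strategy that performs all tests, the lemma gives

$$\sum_iI_i\ \ge\ P(1-P).\tag{1}$$

Let $\varepsilon_0=\Pr(g=1\mid f=0)$ and $\varepsilon_1=\Pr(g=0\mid f=1)$. Then $\operatorname{Cov}(f,g)=P(1-P)(1-\varepsilon_0-\varepsilon_1)$. So for equitable probabilities,

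$$\lambda\,C[\xi]\ \ge\ P(1-P)(1-\varepsilon_0-\varepsilon_1).\tag{2}$$

**Lemma 5** (after [OS07]) *Suppose $0<p_i<1$ for all $i$, and put*

$$Z=\sum_i\sqrt{c_i}\,\frac{X_i-p_i}{\sqrt{p_i(1-p_i)}} .$$

*If $h$ is a bounded random variable determined by the coin flips of $\xi$ and the outcomes that $\xi$ observes, then $\mathbb E[hZ]\le\sqrt{\mathbb E[h^2]\,C[\xi]}$.* □

## 3 Equitable Probabilities

Changing one probability can change every influence, so it is not clear that the influences can be prescribed simultaneously. Our main theorem shows that their ratios can be, unless the complex is contractible.

**Theorem 6 (The Equitable Probabilities Theorem)** *Let $f$ be monotone and non-contractible. For all positive costs and every $P_0\in(0,1)$, there are equitable probabilities with $\Pr(f=1)=P_0$.* □

In the coordinates $\theta_i=\ln(p_i/(1-p_i))$, the influences form the gradient of $P$. Equitable probabilities are therefore the critical points of $\sum_ic_i\theta_i$ on a level set of $P$. If there is no critical point, a flow drives this sum to $-\infty$ while keeping $P\ge P_0$. The tests that become nearly certain to fail then form a face of $K_f$, and this turns the flow into a contraction of $|K_f|$. The appendix gives the details, following the standard deformation method of critical point theory.

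### 3.1 Lower Bounds

**Theorem 7** *There is an absolute constant $\kappa>0$ such that the following holds. For every monotone non-contractible $f$ and all positive costs $c$, there are independent probabilities with $P=1/2$ under which*

1. *every exact strategy has $C[\xi]\ge\|c\|_{3/2}$;*
2. *every bounded-error strategy has $C[\xi]\ge\kappa\|c\|_{3/2}$.*

*For unit costs these bounds are $n^{2/3}$ and $\kappa n^{2/3}$.* □

The proof plays the two lemmas against each other. A small $\lambda$ makes the bound of Lemma 4 large, and a large $\lambda$ makes the bound of Lemma 5 large.

**Corollary 8** *Let $f$ be any monotone function of degree $D\ge1$, with unit costs. There are independent probabilities under which every exact strategy has expected cost at least $D^{2/3}$, and every bounded-error strategy has expected cost at least $\kappa D^{2/3}$. In particular, $\deg(f)=O(R(f)^{3/2})$.*

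**Proof:** Choose a monomial of degree $D$ with nonzero coefficient, and give every test outside it probability 0. The resulting restriction is a monotone function of $D$ tests with degree $D$. A strategy for $f$ yields a strategy of the same kind for the restriction, at no greater cost. Apply Observation 3 and Theorem 7. □

For polynomial-size dags of bounded depth, the lower bound is nearly linear.

**Corollary 9** *Fix $d$. Let $f$ be monotone and non-contractible, and suppose it has an unbounded fan-in and-or circuit of depth $d$ and size $s\ge2$. Under equitable probabilities with $P=1/2$, every strategy with $\Pr(g\ne f)\le1/3$ has*

$$C[\xi]=\Omega\big(\|c\|_1/(\log s)^{d-1}\big).$$

**Proof:** Boppana [Bop97] proved that, for such a circuit on uniformly random inputs, the expected number of variables whose change alters the output is $O((\log s)^{d-1})$.

Generate our tests in two stages. Independently for each $i$, leave test $i$ free with probability $2\min(p_i,1-p_i)$, and otherwise fix it to its likelier value. Then assign the free tests by fair coins. Applying Boppana's bound to each restriction and averaging gives

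$$2\sum_iI_i\le\sum_i2\min(p_i,1-p_i)\,\pi_i=O((\log s)^{d-1}).$$

Now $\lambda=\sum_iI_i/\|c\|_1$, and (2) gives $\lambda C[\xi]\ge1/12$. □

## 4 And-Or Trees

**Observation 10** *Every and-or tree with $n$ tests has degree $n$. Hence it has equitable probabilities for all positive costs and every $P\in(0,1)$.*

**Proof:** The polynomial of an and-node is $\prod_uf_u$, and that of an or-node is $1-\prod_u(1-f_u)$, where $u$ ranges over the children. The children have disjoint sets of variables, so degrees add. Apply Observation 3 and Theorem 6. □

An exact strategy is *depth-first* if, after performing a test below a node, it stays below that node until the node's value is determined. As usual, it performs no test below a node whose value is already determined.

**Theorem 11** *Let an and-or tree, of any shape and with any positive costs, have equitable probabilities. Then every depth-first strategy has expected cost*

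$$C^*=P(1-P)/\lambda$$

*and is optimal among exact strategies. Moreover, every strategy has $C[\xi]\ge(1-\varepsilon_0-\varepsilon_1)\,C^*$.* □

The proof checks that Lemma 4 holds with equality for depth-first strategies. Equality cases of this kind were noted in [OSSS05]. On a balanced tree with identical tests, the probabilities are equitable by symmetry, so Theorem 11 contains Tarsi's theorem. By Observation 10, it applies to suitable probabilities on every tree.

It remains to determine how large $C^*$ is. Put

$$\phi=\frac{1+\sqrt5}{2},\qquad\alpha=\log_\phi2=1.440\ldots,\qquad\frac1\alpha=\log_2\phi=0.694\ldots$$

**Theorem 12** *For every and-or tree and all positive costs $c$, equitable probabilities with $P=1/2$ give $C^*\ge\|c\|_\alpha$. In particular, every tree with $n$ unit-cost tests has independent probabilities under which every strategy with $\Pr(g\neq f)\le\varepsilon$ has expected cost at least $(1-2\varepsilon)\,n^{\log_2\phi}$.* □

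The complete binary tree shows that little is lost. The order of growth in the next theorem is essentially known from [Pea80, SN15]. We give a direct proof with an explicit constant.

**Theorem 13** *Consider the complete binary alternating and-or tree with $n=2^h$ unit-cost tests. For all independent probabilities, some depth-first strategy has expected cost at most $(\phi^2/2)\,n^{\log_2\phi}<1.31\,n^{\log_2\phi}$.* □

If $2^{h-1}<n<2^h$, choose $2^h-n$ of the bottom pairs of this tree. In each, fix one test to the value that does not resolve its parent. This leaves a tree with $n$ tests whose optimal cost is always at most $(\phi^3/2)\,n^{\log_2\phi}$. Thus, for unit costs and every $n$,

$$n^{\log_2\phi}\ \le\ \min_{\text{trees with }n\text{ tests}}\ \max_{p}\ \min_{\xi\text{ exact}}\ C[\xi]\ \le\ 2.12\,n^{\log_2\phi}.$$

## 5 Examples and Counterexamples

### 5.1 Networks and Matchings

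And-or trees describe connectivity in series-parallel networks. Theorem 7 extends to arbitrary undirected networks.

**Observation 14** *Let an undirected graph have distinct terminals $s,t$ and $n\ge1$ edges, each of which lies on a simple $s$–$t$ path. There are independent edge probabilities under which every exact strategy for deciding whether working edges connect $s$ to $t$ tests at least $n^{2/3}$ edges in expectation.*

**Proof:** Add a new edge $e=st$, and let $r$ be the rank function of the resulting cycle matroid. Every edge shares a cycle with $e$, so the matroid is connected. For a set $S$ of original edges, $f(S)=1+r(S)-r(S\cup\{e\})$. Hence

$$\sum_S(-1)^{|S|}f(S)=\sum_A(-1)^{|A|}r(A),$$

where $A$ ranges over all sets of edges of the enlarged graph. Up to sign, the right side is Crapo's beta invariant, which is positive for every connected matroid with at least two elements [Cra67]. Thus $\deg(f)=n$, and Theorem 7 applies. □

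The same bound holds for deciding whether the working edges of a bipartite graph contain a perfect matching, provided each of its $n$ edges lies in some perfect matching. Beniamini and Nisan [BN21] show that the coefficient of the full monomial is then $\pm1$.

### 5.2 Identical Probabilities

Can Theorem 12 be proved using a single success probability for all tests? It cannot. Evaluate

$$X_1\vee(X_2\wedge(X_3\vee(X_4\wedge\cdots)))$$

from left to right. With a common probability $p$, the strategy gets past each successive pair of tests with probability $p(1-p)\le1/4$. Its expected cost is at most $8/3$, however large $n$ is.

### 5.3 Dependence on Every Test

In Theorem 7, it is not enough to assume that $f$ depends on every test. Consider Wegener's monotone address function [Weg85]. It has $2k$ address tests, and one data test for each $k$-element set of address tests. It is true if more than $k$ address tests succeed, or if exactly $k$ succeed and so does the corresponding data test. All $2k+\binom{2k}{k}$ tests matter, yet $2k+1$ tests always suffice.

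## 6 Conclusions

**Future Work:** For independent tests, the best exponent in Corollary 8 lies between $2/3$ and $\log_2\phi$. We do not know whether the complete binary tree is extremal among all monotone functions of full degree. We also do not know whether $\deg(f)=O(R(f)^{3/2})$ holds without monotonicity. Finally, Theorem 6 proves existence only. We give no efficient construction for dags, and we do not claim that equitable probabilities are the hardest ones for each individual function.

**Contributions:** We showed that every non-contractible monotone function has equitable probabilities. This turns the topological criterion for evasiveness into a randomized lower bound of $\Omega(n^{2/3})$, and gives $\deg(f)=O(R(f)^{3/2})$ for all monotone functions. For and-or trees, equitable probabilities make depth-first search optimal on every shape. They also show that, up to a constant factor, the complete binary tree has the least worst-case cost under independent unit-cost tests.

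## A Proofs

**Proof of Lemma 4:** We use the hybrid argument in the form given in [DRT19]. Both sides are linear in the random choice of decision tree, so we may assume that $\xi$ is deterministic.

Suppose that on $X$ it performs tests $i_1,\dots,i_\tau$. Let $Y$ be an independent copy of $X$. Let $X^{(k)}$ agree with $Y$ on $i_1,\dots,i_k$ and with $X$ elsewhere. Given all the observed outcomes, $X^{(\tau)}$ has the original product distribution, so it is independent of $g$. Therefore

$$\operatorname{Cov}(f,g)=\mathbb E\Big[(g-\tfrac12)\big(f(X^{(0)})-f(X^{(\tau)})\big)\Big]\le\frac12\,\mathbb E\sum_{k=1}^{\tau}\big|f(X^{(k-1)})-f(X^{(k)})\big| .$$

Condition on the first $k-1$ outcomes, and suppose that the next test is $i$. Then $X^{(k-1)}$ has the product distribution, and $X^{(k)}$ is obtained from it by resampling coordinate $i$. So the $k$th term has conditional expectation $2I_i$. Summing over $k$ and $i$ gives the lemma. □

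**Proof of Lemma 5:** Let $M$ be the sum of those terms of $Z$ whose tests are performed. Tests that are not performed keep their original distribution. Hence $M$ is the conditional expectation of $Z$ given the coin flips and observed outcomes, and $\mathbb E[hZ]=\mathbb E[hM]$.

When test $i$ is performed, it adds to $M$ a term with conditional mean 0 and conditional variance $c_i$. Thus $\mathbb E[M^2]=C[\xi]$, and the Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 6:** Scale $c$ to have Euclidean length $|c|=1$. For $\theta\in\mathbb R^n$, put $p_i=1/(1+e^{-\theta_i})$ and $F(\theta)=\Pr(f=1)$. The function $F$ is smooth, takes values in $(0,1)$, and satisfies $\partial F/\partial\theta_i=I_i$. By (1),

$$|\nabla F|\ \ge\ F(1-F)/\sqrt n\ >\ 0.\tag{3}$$

Let $A=\{\theta:F(\theta)\ge P_0\}$, which is closed and nonempty. On $A$ define

$$\rho(\theta)=\frac{P_0}{F(\theta)}\cdot\frac{\langle c,\nabla F(\theta)\rangle}{|\nabla F(\theta)|}.$$

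Both factors lie in $[0,1]$. So $\rho=1$ exactly when $F=P_0$ and $\nabla F$ is a positive multiple of $c$. Suppose that there is no such point. We will show that $|K_f|$ is nonempty and contractible, contrary to the hypothesis.

**Claim 1:** *There is an $\eta>0$ such that $\rho\le1-\eta$ on $A$.*

*Proof:* Otherwise $\rho\to1$ along some sequence in $A$. Along this sequence $F\to P_0$ and $\nabla F/|\nabla F|\to c$. By (3), for each $i$,

$$\liminf I_i\ \ge\ c_iP_0(1-P_0)/\sqrt n\ >\ 0 .$$

Since $I_i\le p_i(1-p_i)\le e^{-|\theta_i|}$, the sequence is bounded. Any limit point lies in $A$ and has $\rho=1$, a contradiction. □

Now consider the differential equation

$$\dot\theta=\min\Big(1,\frac{P_0}{F}\Big)\frac{\nabla F}{|\nabla F|}-c .$$

Its right side is locally Lipschitz and has length at most 2. It therefore defines a continuous flow $\Phi_t$ on $\mathbb R^n$ for all $t\ge0$.

Choose $L>0$ with $ne^{-L}<\min(P_0,1-P_0)$, and let

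$$B=\{\theta\in A:\ \langle c,\theta\rangle<-L\|c\|_1\}.$$

**Claim 2:** *The flow maps $A$ into $A$ and $B$ into $B$. For every compact $Q\subseteq A$, there is a $T\ge0$ with $\Phi_T(Q)\subseteq B$.*

*Proof:* Wherever $F\le P_0$, we have $\dot F=|\nabla F|-\langle c,\nabla F\rangle\ge0$. So no trajectory leaves $A$. Within $A$, Claim 1 gives

$$\frac{d}{dt}\langle c,\theta\rangle=\rho-1\le-\eta .$$

The remaining assertions follow, since $\langle c,\theta\rangle$ is bounded on $Q$. □

**Claim 3:** *For $\theta\in B$, the set $S(\theta)=\{i:\theta_i<-L\}$ is a nonempty member of $K_f$.*

*Proof:* The set is nonempty because $\langle c,\theta\rangle<-L\|c\|_1$. If it were not in $K_f$, then by monotonicity $f=1$ would require some test in $S(\theta)$ to succeed. This would give $F(\theta)\le ne^{-L}<P_0$, which is impossible in $A$. □

By Claim 3, the formula

$$r(\theta)_i=\frac{\max(0,-L-\theta_i)}{\sum_k\max(0,-L-\theta_k)}$$

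defines a continuous map $r:B\to|K_f|$. By Claim 2, $B$ is nonempty, so $|K_f|$ is nonempty.

We next map $|K_f|$ back into $B$. Fix $M>2L\|c\|_1/\min_ic_i$. For $u\in|K_f|$ and $s\in[0,1]$, define $j_s(u)\in\mathbb R^n$ by

$$j_s(u)_i=L-sMu_i .$$

At this point of $\mathbb R^n$, the tests outside $\operatorname{supp}(u)$ all succeed with probability at least $1-ne^{-L}>P_0$. When they do, $f=1$. Hence $j_s(u)\in A$ for every $s$. Moreover,

$$\langle c,j_1(u)\rangle\le L\|c\|_1-M\min_ic_i<-L\|c\|_1,$$

so $j_1$ maps $|K_f|$ into $B$.

The support of $r(j_1(u))$ is contained in that of $u$. The segment joining these two points therefore lies in $|K_f|$, and so $r\circ j_1$ is homotopic to the identity.

Finally, the set of all points $j_s(u)$ is a compact subset of $A$. Choose $T$ so that $\Phi_T$ maps it into $B$. The maps $r\circ\Phi_t\circ j_1$, for $0\le t\le T$, form a homotopy from $r\circ j_1$ to $r\circ\Phi_T\circ j_1$. The maps $r\circ\Phi_T\circ j_s$, as $s$ decreases from 1 to 0, continue this homotopy to a constant map, because $j_0$ is constant.

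Thus the identity of $|K_f|$ is homotopic to a constant. This is the required contradiction. □

**Proof of Theorem 7:** By Theorem 6, there are equitable probabilities with $P=1/2$. Since $f$ is monotone, $\mathbb E[f\cdot(X_i-p_i)]=I_i$. Since $p_i(1-p_i)\le1/4$, it follows that

$$\mathbb E[fZ]=\sum_i\frac{\sqrt{c_i}\,I_i}{\sqrt{p_i(1-p_i)}}\ \ge\ 2\lambda\sum_ic_i^{3/2}.\tag{4}$$

Write $C=C[\xi]$.

*Part 1.* If $\xi$ is exact, apply Lemma 5 with $h=f-\frac12$. As $\mathbb E[Z]=0$, this gives $\mathbb E[fZ]\le\frac12\sqrt C$. By (2), $\lambda\ge1/(4C)$. Substituting both into (4) gives $C^{3/2}\ge\sum_ic_i^{3/2}$.

*Part 2.* If $\xi$ is bounded-error, then (2) gives $\lambda\ge1/(12C)$.

Run $\xi$ repeatedly on the same assignment with fresh coin flips, reusing any outcome already observed. Let $g_k$ be the majority answer of the first $2k+1$ runs. These runs form a strategy of expected cost at most $(2k+1)C$, which determines $g_0,\dots,g_k$.

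Hoeffding's inequality gives $\Pr(g_k\ne f)\le e^{-k/9}$. Hence $g_k\to f$ in $L^2$, and for $k\ge1$,

$$\sqrt{\mathbb E[(g_k-g_{k-1})^2]}\le2e^{-(k-1)/18}.$$

Applying Lemma 5 to each term of $f=g_0+\sum_{k\ge1}(g_k-g_{k-1})$ gives

$$\mathbb E[fZ]\le\Gamma\sqrt C,\qquad\text{where }\ \Gamma=1+2\sum_{k\ge1}e^{-(k-1)/18}\sqrt{2k+1}<\infty .$$

By (4), $C^{3/2}\ge\sum_ic_i^{3/2}/(6\Gamma)$. We may take $\kappa=(6\Gamma)^{-2/3}$. □

**Proof of Theorem 11:** For a node $v$, let $P_v$ be the probability that $v$ is true. Let $\pi_v$ be the probability that changing the value of $v$ changes the value of the root. By independence, a child $u$ of $v$ satisfies

$$\pi_u=\pi_v\frac{P_v}{P_u}\ \text{ if $v$ is an and-node},\qquad\pi_u=\pi_v\frac{1-P_v}{1-P_u}\ \text{ if $v$ is an or-node}.\tag{5}$$

We show by induction that every depth-first evaluation of the subtree at $v$ has expected cost $\pi_vP_v(1-P_v)/\lambda$. For a leaf, this is the definition of equitable probabilities.

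Let $v$ be an and-node; the other case is dual. When the strategy enters a child $u$, no test below $u$ has been performed. Given the past, $u$ is therefore false with probability $1-P_u$. By induction and (5), its evaluation has expected cost

$$\frac{\pi_vP_v}{\lambda}\,(1-P_u).$$

So the expected cost for $v$ is $\pi_vP_v/\lambda$ times the expected number of children that are entered and found false. That number is 1 if $v$ is false and 0 otherwise. Its expectation is $1-P_v$, which completes the induction.

At the root $\pi_v=1$, so the cost is $C^*$. The other assertions follow from (2). □

For Theorem 12 we need one inequality. Put

$$b=\frac{\alpha}{1+\phi^2},\qquad a=\phi^2b,\qquad\text{so that}\quad a+b=\alpha\quad\text{and}\quad a-b=\phi b .$$

**Lemma 15** *The function $G(t)=(1-e^{-t})^ae^{bt}$ satisfies $G(s)+G(t)\le G(s+t)$ for all $s,t\ge0$.*

**Proof:** First suppose that $s=t>0$, and put $x=e^{-t}$. Then $G(2t)/G(t)=(1+x)^ax^{-b}$. This is smallest at $x=b/(a-b)=1/\phi$, where it equals $\phi^{a+b}=2$. So the lemma holds when $s=t$.

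Next, with $w=e^t>1$, differentiation gives

$$\frac{G'(t)}{G(t)}=\frac{b(w+\phi)}{w-1},\qquad\frac{G''(t)}{G(t)}=\frac{b^2(w+\phi)^2-aw}{(w-1)^2}.\tag{6}$$

The last numerator is a quadratic in $w$ with positive leading coefficient, and the product of its roots is $\phi^2$. This has two consequences:

- $G$ is convex on $[\tau,\infty)$ for some $\tau>0$.
- Any two distinct positive zeros of $G''$ have sum $2\ln\phi$.

Let $E(s,t)=G(s+t)-G(s)-G(t)$, and suppose that $E$ takes a negative value. By the convexity just noted, $E$ is nondecreasing in each argument once that argument is at least $\tau$. So $E$ attains its global minimum on $[0,\tau]^2$.

Since $E$ vanishes on the axes and is nonnegative on the diagonal, we may take a minimizer with $0<s<t$. Both partial derivatives vanish there, so

$$G'(s)=G'(t)=G'(s+t)=\mu$$

for some $\mu$, which is positive by (6). By Rolle's theorem, $G''$ has one zero in $(s,t)$ and another in $(t,s+t)$. Their sum is $2\ln\phi$, so $s+t<2\ln\phi$.

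Put $u=e^s$ and $v=e^t$, so that $uv<\phi^2$. The first identity in (6) now gives

$$E(s,t)=\frac\mu b\left(\frac{uv-1}{uv+\phi}-\frac{u-1}{u+\phi}-\frac{v-1}{v+\phi}\right)=\frac\mu b\cdot\frac{(u-1)(v-1)(\phi^2-uv)}{(u+\phi)(v+\phi)(uv+\phi)}>0,$$

a contradiction. □

**Proof of Theorem 12:** With the notation of (5), give each node $v$ the weight

$$W_v=\pi_v^\alpha\,\big(P_v(1-P_v)\big)^a=(\pi_vP_v)^\alpha\,G(-\ln P_v).$$

Let $v$ be an and-node. Its children $u$ satisfy $\pi_uP_u=\pi_vP_v$ and $\sum_u(-\ln P_u)=-\ln P_v$. Repeated use of Lemma 15 therefore gives $\sum_uW_u\le W_v$. The weights are unchanged when true and false are exchanged, so the same inequality holds at or-nodes.

It follows that the leaves have total weight at most that of the root, which is $4^{-a}$. For each leaf $i$,

$$I_i^\alpha=\big(p_i(1-p_i)\big)^bW_i\le4^{-b}W_i .$$

Hence $\sum_iI_i^\alpha\le4^{-a-b}=4^{-\alpha}$, which says that $\lambda\|c\|_\alpha\le1/4$. Therefore $C^*=1/(4\lambda)\ge\|c\|_\alpha$.

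For the last assertion, $P=1/2$ implies $\varepsilon_0+\varepsilon_1=2\Pr(g\ne f)$. Apply Observation 10 and Theorem 11. □

**Proof of Theorem 13:** The case $h=0$ is trivial, so let $h\ge1$. For an and-node $v$, let $z_v$ be the probability that $v$ is false. For an or-node, let it be the probability that $v$ is true. For a leaf, let it be the probability that the leaf does not resolve its parent.

The tree alternates, so for every non-root node, $z_v$ is the probability that $v$ does not resolve its parent. If the two children of $v$ have parameters $x\le y$, then $z_v=1-xy$.

At each node, evaluate first the child with the smaller parameter. We claim that a node of height $k$ is then evaluated at expected cost at most

$$\phi^k\,\frac{\phi^3-z_v}{2\phi}.$$

For a leaf this holds because $\phi^3-1=2\phi$. For the inductive step, we need

$$(\phi^3-x)+x(\phi^3-y)\le\phi\,(\phi^3-1+xy).$$

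The right side minus the left side equals $1-2\phi x+\phi^2xy$. Since $y\ge x$, this is at least $(1-\phi x)^2\ge0$, which proves the claim.

At the root, the bound is at most $(\phi^2/2)\,\phi^h=(\phi^2/2)\,n^{\log_2\phi}$. □
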